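# Lightning, Heaven, and Rational Learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask which profitable deviations patient Bayesian learners can forgo. We use the steady-state model of Fudenberg and Levine and allow any continuous prior density that is positive on the interior, so beliefs may be correlated and densities may vanish at the boundary. Such priors are known to permit non-Nash outcomes. We find the condition that replaces Nash equilibrium for pure profiles in generic perfect-information games where each player has one binary choice, provided that either there is a single player, who moves first, or Nature does not randomize. A player on the path can be kept on an inferior action exactly when two conditions hold. The action must have a conceivable result that never occurs. And the true results of the better action must be closer, in Kullback–Leibler divergence, to being unprofitable than to beating the best conceivable result of the inferior one. Off the path, only dominated actions are excluded. Thus the belief that lightning strikes criminals can persist if it comes with a large enough reward for virtue that is never paid.

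## 1. Introduction

Some superstitions concern what would happen to the believer if he himself deviated. Can such a belief keep a patient Bayesian from a profitable action? Fudenberg and Levine [2006], henceforth FL, argue that it cannot. Their example is the belief that criminals are struck by lightning. Patient agents test this belief when young and then turn to crime.

Superstitions, however, come in systems. Suppose children are taught that virtue pays, either because heaven rewards the good or because lightning strikes the wicked. An honest man who is never rewarded then grows more convinced about the lightning. His beliefs about different parts of the game are correlated.

FL call a prior non-doctrinaire if it has a continuous density that is positive on the interior. This condition alone does not deliver Nash equilibrium. Fudenberg and He [2026a] prove convergence to Nash equilibrium for priors comparable to a product of Dirichlet distributions, but they also construct a three-player game where correlated non-doctrinaire priors support a non-Nash outcome. What, then, does patience imply for non-doctrinaire priors? Is it anything more than self-confirming equilibrium?

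We show that it is, and give an exact answer for pure profiles in two classes of generic perfect-information games. In both, each player has one decision node with two actions. In the first there is a single player, followed by arbitrary chance moves. In the second there are any number of players, and Nature does not randomize.

The answer compares two numbers. The first, $I^-$, measures how hard it is to explain the true results of crime by a theory under which crime does not pay. The second, $I^+$, measures how hard it is to explain them by a theory under which crime pays more than the best conceivable result of virtue. The superstition can survive when $I^-<I^+$ and virtue has some conceivable result that never occurs. Otherwise it cannot.

To see why, note that a very patient agent expects to test each doubtful action thoroughly sooner or later. The order of the tests therefore matters mainly in the states where one test makes the other unnecessary. If crime is so good that even heaven cannot match it, virtue need never be tested. If the doctrine is right and the reward never comes, crime need not be tested again. After $n$ crimes, these two possibilities have probabilities of roughly $e^{-nI^+}$ and $e^{-nI^-}$. Both may be tiny, but their ratio decides which test comes next. That order then decides the outcome, because a long spell of unrewarded virtue can outweigh a short record of successful crime.

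## 2. The Lightning Games

*Example 2.1: Lightning and Heaven.* In FL's lightning game a suspect chooses **exit** or **crime**. Crime yields a benefit $B>0$. After either action, lightning strikes with probability $q\in(0,1)$ and costs $P$, where $B<(1-q)P$. The suspect does not know that the two probabilities are equal. The game *with heaven* adds a third branch after **exit**, which pays $W>0$ and has true probability zero. In both games crime is strictly optimal.

*Example 2.2: Sure Consequences.* Here **exit** could pay $1$ or $W>1$, and in fact always pays $1$. **Crime** could pay $0$, $2$ or $4$, and in fact always pays $2$.

*Example 2.3: An Off-Path Gambler.* Player 1 chooses **out**, which pays him $1$, or **in**. After **in**, player 2 chooses **safe**, which pays players 1 and 2 the amounts $(2,1)$, or **risky**. After **risky**, player 3 chooses **left**, with payoffs $(0,0,1)$, or **right**, with payoffs $(3,2,0)$.

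## 3. Binary Simple Games

A *binary simple game* is a finite game of perfect information in which each player has exactly one decision node, with two actions. Nature moves at any other non-terminal nodes. She has at least two actions at each, and her fixed probabilities may include zeros. We consider two cases:

**(I)** There is a single player, and he moves first.

**(II)** Nature does not randomize, as in games without Nature.

In either case, a pure profile reaches each player's node with probability one or zero. We say that he is *on* or *off the path*.

Fix a pure profile and a player. Write $a$ for his prescribed action and $b$ for the other one. For $s\in\{a,b\}$, let $\ell_s$ and $h_s$ be his lowest and highest payoffs at the terminal nodes following $s$. Let $v_s$ be his expected payoff from $s$ at his node when later play follows the profile. Action $a$ is *dominated* if $h_a<\ell_b$.

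A *miracle* is a terminal node that does not follow $b$ and has probability zero under the profile. It is something a conforming player could conceivably see, but never does.

## 4. Deniable Equilibrium

Let $\nu$ be the true distribution over the terminal nodes following $b$, and let $u$ be the player's payoff. Write $D(\nu\|\nu')=\sum_z\nu(z)\log(\nu(z)/\nu'(z))$ and define

$$I^-=\inf\{D(\nu\|\nu'):E_{\nu'}u\le v_a\},\qquad I^+=\inf\{D(\nu\|\nu'):E_{\nu'}u\ge h_a\}.$$

Here $\nu'$ ranges over distributions on the terminal nodes following $b$, and $\inf\emptyset=\infty$. Note that $v_a>v_b$ implies $I^-=0<I^+$.

**Definition 4.1:** A pure profile is a *deniable equilibrium* if no player uses a dominated action, and every player on the path with $v_b>v_a$ has a miracle and satisfies $I^-<I^+$.

**Definition 4.2:** A pure profile is *regular* if every player has $v_a\ne v_b$, $v_a\ne\ell_b$, $h_a\ne\ell_b$ and $h_a\ne h_b$, and has $I^-\ne I^+$ unless both are infinite.

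For given probabilities of Nature, almost all payoffs make every pure profile regular. To see this, add a constant to a player's payoffs after $a$. Each excluded equality holds for only finitely many constants, because $I^-$ is strictly decreasing in $v_a$ on $(\ell_b,v_b)$, while $I^+$ is nondecreasing in $h_a$.

A pure profile is *self-confirming* when $v_a\ge\ell_b$ for every player on the path, and is Nash when $v_a\ge v_b$ for every such player. Among undominated profiles, deniable equilibrium lies between the two.

In case (II) the test is elementary. The distribution $\nu$ is a point mass, so the minimizing $\nu'$ moves just enough probability to the worst or the best terminal node. If $\ell_b<v_a<v_b<h_a<h_b$, this gives

$$e^{-I^-}=\frac{v_a-\ell_b}{v_b-\ell_b},\qquad e^{-I^+}=\frac{h_b-h_a}{h_b-v_b}.$$

Also $I^+=0$ if $h_a\le v_b$, and $I^+=\infty$ if $h_a>h_b$. So at a regular profile, a player on the path with $v_b>v_a$ passes the test exactly when

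$$v_a>\ell_b\quad\text{and}\quad (v_a-\ell_b)(h_b-v_b)>(v_b-\ell_b)(h_b-h_a).\tag{4.1}$$

This forces $h_a>v_a$, so he automatically has a miracle.

## 5. Rational Steady-State Learning

We use FL's model. Each player role has a unit mass of agents, who live for $T$ periods and are spread evenly over ages. Each period an agent chooses the action he will take if his node is reached, is randomly matched, and observes the terminal node. He knows the tree and his own payoffs, and discounts by $\delta<1$.

The agent believes that play at the other nodes, including Nature's, follows a fixed unknown behavior profile $\theta$. This lies in a product of simplices $\Theta$.

**Definition 5.1:** A prior is *non-doctrinaire* if it has a continuous density $g$ on $\Theta$ that is positive on the interior.

This is FL's Definition 5.1. They also invoke independence, and discuss dropping it in their footnote 18. **We do not assume independence.**

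Agents in a role share a prior and a deterministic policy that is optimal after every history. Given $\theta$, the fraction of them choosing an action equals the expected fraction of a lifetime spent choosing it. This is a polynomial in $\theta$. A *steady state* is a profile that reproduces itself in this way.

Fix the priors. A limit of steady states along a sequence $T\to\infty$ is *$\delta$-stable*. A profile is *patiently stable* if, for some non-doctrinaire priors, it is a limit of $\delta$-stable profiles along a sequence $\delta\to1$. The priors may not vary with $\delta$ or $T$.

## 6. Patient Stability in Binary Simple Games

**Theorem 6.1:** *In a binary simple game satisfying (I) or (II), a regular pure profile is patiently stable if and only if it is a deniable equilibrium.*

With one player, either the whole population can be kept on the inferior action, or none of it can.

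**Theorem 6.2:** *In case (I), suppose $v_a<v_b$, and that the profile $a$ is regular but not a deniable equilibrium. Then $b$ is the only patiently stable profile, pure or mixed.*

Agents who forgo a profitable action need not have failed to try it.

**Proposition 6.3:** *In any binary simple game, suppose a player has $h_b>h_a$. Fix a non-doctrinaire prior and an integer $n$. If $\delta$ is close enough to $1$ and $T\ge n+1/(1-\delta)$, he chooses $b$ in each of his first $n$ periods.*

*Example 2.1 Continued.* Without heaven there is no miracle. So crime is the only patiently stable profile, and FL's conclusion for this game holds for all non-doctrinaire priors.

With heaven, write $\mathrm{kl}$ for the divergence between Bernoulli distributions. Then $I^-=\mathrm{kl}(q,q+B/P)$. If $W\le B-qP$, then $I^+=0$ and the superstition fails. If $W>B$, then $I^+=\infty$ and it survives. For $B-qP<W<B$, it survives if

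$$\mathrm{kl}\big(q,\,q+B/P\big)<\mathrm{kl}\big(q,\,(B-W)/P\big),$$

and fails under the reverse strict inequality. The right side tends to infinity as $W\uparrow B$. So the promised reward can even be smaller than the benefit of the crime.

*Example 2.2 Continued.* Condition (4.1) reads $W>3$. For $W<3$, only crime is patiently stable. For $3<W<4$, exit is patiently stable, and Proposition 6.3 applies as well. Patient agents begin with an arbitrarily long run of crimes and receive $2$ every time. They then spend almost all of their lives receiving $1$.

*Example 2.3 Continued.* The profile (**out**, **risky**, **left**) is a regular Nash equilibrium in undominated actions, so it is patiently stable. Its outcome is not *subgame-confirmed* in FL's sense, which requires a Nash equilibrium with self-confirming play in every subgame one step off the path. Such play would have player 2 choose **safe**, so that player 1 would enter.

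A large enough promise removes all the force of patience.

**Corollary 6.4:** *In case (II), take a regular, pure, self-confirming profile that uses no dominated action. Replace its terminal node by a move of Nature that gives the original payoffs with probability one, and with probability zero gives each player more than any of his original payoffs. The profile is patiently stable in the new game.*

*Proof:* Each player on the path now has a miracle and $I^-<\infty=I^+$. The numbers of the other players are unchanged. Apply Theorem 6.1. ∎

## 7. Proofs of the Main Results

Fix a player and rescale his payoffs into $[0,1]$. Write $\theta=(\theta^0,\theta^a,\theta^b)$, where $\theta^s$ describes play after his action $s$, and $\theta^0$ describes play elsewhere. Let $\hat\theta$ be the value given by the profile under study. We use the following notation:

- $\lambda(\theta)$ is the probability that his node is reached.
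- $\mu_s(\theta)$ is his expected payoff from $s$ at that node.
- $p_s^\theta$ is the distribution of the terminal node when he chooses $s$, and $K_s(\theta)=D(p_s^{\hat\theta}\|p_s^\theta)$.
- $\Delta_a=\lambda(\mu_b-\mu_a)^+$ and $\Delta_b=\lambda(\mu_a-\mu_b)^+$ are the losses from the two actions.

For a player on the path, $K_b=D(\nu\|\nu_\theta)-\log\lambda$, where $\nu_\theta$ is the distribution that $\theta^b$ induces after $b$. For such a player, if $K_s$ is small then $\lambda$ is near $1$ and $\mu_s$ is near $v_s$.

Each factor of $\Theta$ is given volume one. A *ball* is a compact subset of the interior with positive volume; a one-point factor counts as a ball. Positive constants $c,C$ may change from line to line. They do not depend on $\delta$, $T$, the policy or the history.

Put $H=1/(1-\delta)$. At a given history, $Q$ is the posterior and $E$ is the agent's expectation. Count the current period as date $1$. Set $w_j=\delta^{j-1}$ if the agent is alive at date $j$, and $w_j=0$ otherwise, with $w_\infty=0$. He minimizes $E\sum_jw_j\Delta_{s_j}$. If $s$ is optimal and $r$ is the other action, comparison with choosing $r$ forever gives

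$$E\Delta_s\le H\,E\Delta_r.\tag{7.1}$$

Given $\theta$, we generate the agent's observations from two independent i.i.d. *lists*. His $i$th choice of $s$ reveals the $i$th entry of list $s$, which has law $p_s^\theta$. At a history, $n_s$ is the number of past choices of $s$, and $t=n_a+n_b$. The *discrepancy* of $n$ entries of list $s$ is

$$\max_z\big|\#\{\text{entries equal to }z\}-n\,p_s^{\hat\theta}(z)\big|.$$

The posterior density is proportional to $gL$, where $L=L_aL_b$ is the likelihood, normalized as in the Appendix. The Appendix also contains three routine statistical lemmas.

### The order of experiments

The first lemma compares an optimal policy with one that moves some trials forward in time.

**Lemma 7.1:** *Suppose an optimal policy now chooses $s$. Let $r$ be the other action, and let $\sigma_i\le\infty$ be the date of its $i$th future use. For any stopping time $\tau\le\infty$ of the unread part of list $r$,*

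$$E[\Delta_s;\ \tau=\infty]\le E\Big[\Delta_r\sum_{i\le\tau}(w_i-w_{\sigma_i})\Big].\tag{7.2}$$

*Proof:* Extend the policy arbitrarily past the end of life, where the weights are zero. Consider an alternative that chooses $r$ for $\tau$ periods and then runs the original policy from the current history. It answers that policy's first $\tau$ requests for $r$ from memory, which takes no time.

The $i$th use of $r$ moves to date $i$ if $i\le\tau$, and stays at $\sigma_i$ otherwise. Every use of $s$ is weakly delayed. If $\tau=\infty$, then $s$ is never used, which saves at least $\Delta_s$. So the change in expected loss is at most the right side of (7.2) minus the left. By optimality, this change is nonnegative. ∎

Each term $w_i-w_{\sigma_i}$ lies in $[0,1]$, and their sum is at most $H$. The next lemma shows that the early terms are small when $r$ could turn out to be better, since those trials would soon be made anyway.

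**Lemma 7.2:** *In the setting of Lemma 7.1, suppose at least $H$ periods remain. Let $f$ be the posterior density, $G$ a ball of values of $\theta^r$, $F\subset\Theta$ a measurable set, $M\ge1$ and $\varepsilon>0$. Suppose that whenever $\theta\in F$, and $\theta'$ is obtained by replacing $\theta^r$ with a point of $G$,*

$$\mu_r(\theta')\ge\mu_s(\theta')+\varepsilon,\qquad f(\theta)\le Mf(\theta').$$

*Then $E[\Delta_r(1-w_{\sigma_i});F]\le MC^iH^{-1/6}$ for all $i\ge1$, where $C$ depends only on $G$ and $\varepsilon$.*

*Proof:* Put $J=\lceil H^{5/6}\rceil$. With $C\ge2$, the claim is trivial unless $H\ge64$ and $i\le J/2$. In that case $w_J\ge1-H^{-1/6}\ge1/2$, so the event $\sigma_i\le J$ contributes at most $H^{-1/6}$.

If $\sigma_i>J$, the agent uses $s$ at least $J/2$ times by date $J$. Lemma A.1 bounds his expected loss by $3H^{2/3}$, so

$$E[\Delta_s;\ \sigma_i>J]\le12H^{-1/6}.$$

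The event $\sigma_i>J$ depends only on list $s$ and the first $i-1$ unread entries of list $r$. Replacing $\theta$ by $\theta'$ does not change the law of list $s$. Also $p_r^\theta\le C_0p_r^{\theta'}$ for a constant $C_0\ge1$ determined by $G$. Hence $\Pr_\theta(\sigma_i>J)\le C_0^i\Pr_{\theta'}(\sigma_i>J)$.

Finally, $\Delta_r(\theta)\le\lambda(\theta)\le\Delta_s(\theta')/\varepsilon$. Multiply these bounds by the one for $f$, average over $G$, and integrate over $F$. This gives

$$E[\Delta_r;\ F,\ \sigma_i>J]\le\frac{MC_0^i}{\varepsilon\,\mathrm{vol}(G)}\,E[\Delta_s;\ \sigma_i>J],$$

which proves the claim. ∎

### When the superstition fails

**Lemma 7.3:** *Suppose $\varepsilon>0$ and $h_a+2\varepsilon<h_b$. Whenever $a$ is optimal,*

$$E[\lambda;\ \mu_b\ge h_a+2\varepsilon]\le C\,Q(\mu_b<\mu_a).\tag{7.3}$$

*Proof:* Score an entry $z$ of list $b$ as $u(z)-h_a-\varepsilon$ if the player's node is reached, and as $0$ otherwise. Let $\tau$ be the first time the cumulative score of the unread entries is negative.

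If $\Delta_b>0$, then $\mu_b<h_a$, so the mean score is at most $-\varepsilon\lambda$. Scores are at least $-1$, so Wald's identity gives $E_\theta\tau\le1/(\varepsilon\lambda)$.

If $\mu_b\ge h_a+2\varepsilon$, the scores from periods in which the node is reached are bounded and have mean at least $\varepsilon$. Their partial sums stay nonnegative forever with probability at least some $c>0$.

Lemma 7.1, with $s=a$, now gives

$$c\,E[\lambda;\ \mu_b\ge h_a+2\varepsilon]\le E\Big[\Delta_b\sum_{i\le\tau}(w_i-w_{\sigma_i})\Big]\le E[\Delta_b\tau]\le\frac{Q(\mu_b<\mu_a)}{\varepsilon},\tag{7.4}$$

where $0\cdot\infty=0$. ∎

*Proof of Proposition 6.3:* Choose $\varepsilon$ as in Lemma 7.3, fix a history, and suppose $a$ is optimal there. The left side of (7.4) is a fixed positive number. We show that the second expression tends to zero as $H\to\infty$, provided at least $H$ periods remain.

The law of $(\theta,\tau)$ does not depend on $\delta$, $T$ or the policy, and $\Delta_b\tau$ is integrable. So, at an arbitrarily small error, we may restrict to $\tau\le m$ and to $\theta$ in a compact interior set $F$. Apply Lemma 7.2 with a ball $G$ on which $\mu_b\ge h_a+\varepsilon$. A finite $M$ exists because the posterior is non-doctrinaire. The restricted expectation is at most $mMC^mH^{-1/6}$, which tends to zero.

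Thus $a$ is not optimal at this history once $H$ is large. There are finitely many histories of length less than $n$. ∎

**Lemma 7.4:** *At a regular profile, suppose a player on the path has $v_a<v_b$ and $I^-\ge I^+$. Fix a non-doctrinaire prior and $\beta>0$. There is a neighborhood $U$ of $\hat\theta$ such that, for every $\delta$ close enough to $1$ and all large $T$, an agent facing any $\theta\in U$ spends an expected fraction at most $3\beta$ of his life on $a$.*

*Proof:* Let $\zeta>0$. Hoeffding's inequality and a union bound give $U$ and $d_0$ with the following property. For $\theta\in U$, with probability at least $1-\beta$, the first $n$ entries of each list have discrepancy at most $\zeta n+d_0$ for every $n$. We work on this event. The constants multiplying $\zeta$ below do not depend on $\zeta$, so we may take it as small as needed.

By regularity, either $v_a<\ell_b$, or $I^+<I^-<\infty$. In the second case we first show that $b$ always makes up a fixed share of the agent's experience.

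Choose $I^+<I_1<I_2<I^-$. By Lemma A.3, there is $\varepsilon>0$ such that:

- $K_b\ge I_2$ whenever $\mu_b\le v_a+\varepsilon$;
- on some ball of values of $\theta^b$, both $\mu_b>h_a+2\varepsilon$ and $D(\nu\|\nu_\theta)<I_1$.

Choose $\kappa\in(0,1]$ such that $K_a\ge\kappa$ whenever $\mu_a\ge v_a+\varepsilon$, and an integer $k\ge I_2/\kappa$. Consider a history with $n_a=kn_b$.

If $\mu_b<\mu_a$, then either $\mu_b\le v_a+\varepsilon$ or $\mu_a\ge v_a+\varepsilon$. In both cases Lemma A.2(a) gives

$$\log L\le-I_2n_b+C(\zeta t+d_0).$$

By taking $(\theta^0,\theta^a)$ near their values under $\hat\theta$, we also obtain a ball in $\Theta$ on which $\lambda\ge1/2$, $\mu_b>h_a+2\varepsilon$ and $kK_a+K_b\le I_1$. On this ball $g\ge c$, and Lemma A.2(b) gives

$$\log L\ge-I_1n_b-C(\zeta t+d_0).$$

Since $t=(k+1)n_b$, for small $\zeta$ these bounds contradict (7.3) whenever $n_b$ is at least some $n_1$ that does not depend on $\delta$ or $T$. So the agent chooses $b$ at such histories. By Proposition 6.3, he also chooses $b$ in his first $n_1$ periods. Therefore $n_a\le kn_b$ throughout his life.

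Now take either case, and consider a history with $n_a\ge\beta t$. Fix a small $\varepsilon'>0$. By Lemma A.2(c), for small $\zeta$ we have $Q(K_a\ge\varepsilon')\le Ce^{-ct}$. In the second case $n_b\ge t/(k+1)$, so the same bound holds for $K_b$. Outside these exceptional events, $\Delta_a\ge c$ and $\Delta_b=0$. Thus (7.1) rules out $a$ once $t$ exceeds some $t(\delta)$.

The agent therefore chooses $a$ at most $\beta T+t(\delta)+1$ times. The excluded lists have probability at most $\beta$, and the lemma follows. ∎

**Lemma 7.5:** *In case (I), suppose $v_a<v_b$, and that either there is no miracle or the prior is uniform. Fix $\beta>0$. For every $\delta$ close enough to $1$ and all large $T$, the expected fraction of life spent on $a$ is at most $3\beta$.*

*Proof:* Here the true parameter is $\hat\theta$, and $K_s$ depends only on $\theta^s$. Choose $d_0$ so that, with probability at least $1-\beta$, the first $n$ entries of each list have discrepancy at most $n^{2/3}+d_0$ for all $n$. On this event, consider histories with $n_a\ge\beta t$. By Lemma A.2(c), $K_a\to0$ in posterior probability as $t\to\infty$, uniformly over these histories.

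Choose $\kappa\in(0,1)$ so that $K_a,K_b\le\kappa$ implies $\Delta_a\ge c$. Let $G$ be a ball of values of $\theta^b$ on which $K_b\le\kappa/2$. If there is no miracle, $\{K_a\le\kappa\}$ is a compact interior set. So under either hypothesis, $g$ is bounded away from zero on $\{K_a\le\kappa\}\times G$.

Conditional on any $\theta^a$ with $K_a\le\kappa$, the posterior odds of $G$ against $\{K_b>\kappa\}$ are therefore at least

$$c\exp\big(\kappa n_b/2-C(n_b^{2/3}+d_0)\big).$$

This is bounded away from zero. Hence $E\Delta_a\ge c_0>0$ for large $t$, where $c_0$ does not depend on $\delta$.

Let $R_m(Q)$ be the least expected loss with $m$ periods left. It is $H$-Lipschitz in $Q$ for the $L^1$ distance. One more observation of $a$ moves the posterior by an expected $L^1$ distance of $\sum_zE|p_a^\theta(z)-Ep_a^\theta(z)|$, which tends to zero as $t\to\infty$. So if $a$ is optimal,

$$E\Delta_a+\delta R_{m-1}(Q)-o(1)\le R_m(Q)\le R_{m-1}(Q)+\delta^{m-1},$$

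where $o(1)$ refers to $t\to\infty$ with $\delta$ fixed. By Lemma A.1,

$$c_0\le3H^{-1/3}+\delta^{m-1}+o(1).$$

For large $H$, this fails once $t$ and $m$ are both large. So $a$ is chosen at most $\beta T$ times plus a number that does not depend on $T$. ∎

### When the superstition survives

Suppose the player has a miracle, and let $\eta(\theta)$ be the total probability of miracles under $p_a^\theta$. We give him the prior with density proportional to

$$g(\theta)=\big(\mu_a(\theta)-\mu_b(\theta)\big)^++\exp\big(-\eta(\theta)^{-8}\big),\tag{7.5}$$

where the second term is $0$ at $\eta=0$. This prior is non-doctrinaire, because $\eta>0$ on the interior. Wherever $\Delta_a>0$, only the second term is present. We will also use

$$K_a\ge-\log(1-\eta)\ge\eta,\qquad \eta^{-8}+n\eta\ge n^{8/9}.\tag{7.6}$$

Put $N=\lceil\sqrt{\log H}\,\rceil$. Call the lists *tidy* if, for every $n\le T$, the first $n$ entries of each have discrepancy at most $(n+N)^{2/3}$.

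**Lemma 7.6:** *At a regular profile, suppose a player on the path has a miracle, satisfies $I^-<I^+$, and holds the prior (7.5). If $\delta$ is close enough to $1$ and $T\ge2H$, then on tidy lists he chooses $b$ at most $N$ times.*

*Proof:* Choose finite numbers with $I^-<I_1<I_2<I^+$. By Lemma A.3, there is $\varepsilon>0$ such that:

- on some ball $G^b$ of values of $\theta^b$, both $\mu_b\le v_a-2\varepsilon$ and $D(\nu\|\nu_\theta)\le I_1$;
- $K_b\ge I_2$ whenever $\mu_b\ge h_a-2\varepsilon$.

Suppose the agent chooses $b$ at a history with $n_b=N$. Write $n=n_a$, so that $t=n+N$. Both samples have discrepancy at most $(2t)^{2/3}$. We derive a contradiction for large $N$, uniformly in $n$.

Put $\bar\eta=N^{-1/2}$. Let $\tau$ be the first $j$ such that the next $j$ entries of list $a$ contain more than $\bar\eta j$ miracles. If $\eta\le\bar\eta/2$, the maximal inequality for averages of nonnegative i.i.d. variables gives $\Pr_\theta(\tau=\infty)\ge1/2$. If $\eta>2\bar\eta$, Chernoff's bound gives $\Pr_\theta(\tau>j)\le e^{-\bar\eta j/4}$, and so

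$$E_\theta(\tau-m)^+\le8\sqrt N\,e^{-m/(4\sqrt N)}\qquad(m=0,1,\dots).\tag{7.7}$$

Apply (7.2) with $s=b$, and multiply both sides by $\int gL$.

*The left side.* Fix a ball $\Phi$ of values of $(\theta^0,\theta^a)$. Consider the parameters with $\theta^b\in G^b$ and

$$(\theta^0,\theta^a)=(1-1/t)(\hat\theta^0,\hat\theta^a)+\phi/t,\qquad\phi\in\Phi.$$

This set has volume at least $ct^{-C}$. On it, every action has probability at least $c/t$, and

$$\eta\le K_a\le C/t,\qquad K_b\le I_1+C/t.$$

For large $N$ we also have $\eta\le\bar\eta/2$ and $g\Delta_b\ge c$ there. By Lemma A.2(b), the left side is at least

$$\exp(-I_1N-Ct^{3/4}).\tag{7.8}$$

*The right side.* We show that it is at most

$$\exp\big(-I_2N-\tfrac12n^{8/9}+Ct^{3/4}\big).\tag{7.9}$$

Only parameters with $\mu_b>\mu_a$ contribute. For these, Lemma A.2(a) and (7.6) give

$$gL\le\exp\big(-\eta^{-8}-n\eta-N\min\{K_b,I_2\}+Ct^{3/4}\big).\tag{7.10}$$

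Split them into three regions.

1. Suppose $\eta\le2\bar\eta$. The sum in (7.2) is at most $H\le e^{N^2}$, while $\eta^{-8}+n\eta\ge N^4/512+\frac12n^{8/9}$. So this region obeys (7.9).

2. Suppose $\eta>2\bar\eta$ and $\mu_b\ge h_a-2\varepsilon$. The expected sum is at most $8\sqrt N$ by (7.7), and $K_b\ge I_2$. So this region also obeys (7.9).

3. Let $F$ be the remaining region, where $\eta>2\bar\eta$ and $\mu_a<\mu_b<h_a-2\varepsilon$. The expected sum is again at most $8\sqrt N$. If $n\ge N^{5/4}$, then $\frac12n^{8/9}\ge I_2N$ for large $N$, and (7.10) suffices.

It remains to treat $F$ when $n<N^{5/4}$. Put $m=\lceil N^{7/4}\rceil$. By (7.7), the terms with $i>m$ have expected sum at most $8\sqrt Ne^{-N^{5/4}/4}$. Together with (7.10), this obeys (7.9).

For the terms with $i\le m$ we use Lemma 7.2; at least $H$ periods remain because $T\ge2H$. Take a ball $G$ on which $\mu_a\ge h_a-\varepsilon$. For $\theta\in F$ we have $g(\theta)\le1$, $g(\theta')\ge\varepsilon$ and $L(\theta)\le C^nL(\theta')$. So we may take $M=C^n/\varepsilon$. Since $\int gL\le e^{Ct^{3/4}}$, these terms contribute at most

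$$e^{Ct^{3/4}}\,m\,C^{n+m+1}H^{-1/6}\le\exp\big(CN^{7/4}-(N-1)^2/6\big).$$

This too obeys (7.9).

Comparing (7.8) with (7.9) gives

$$(I_2-I_1)N+\tfrac12n^{8/9}\le C(n+N)^{3/4}.$$

For large $N$, this is false for every $n\ge0$. ∎

**Lemma 7.7:** *In case (II), suppose a player either is off the path with $h_a>\ell_b$, or is on the path with no miracle and $v_a>v_b$. There is a non-doctrinaire prior such that, for each $\delta$, his number of choices of $b$ on tidy lists is bounded independently of $T$.*

*Proof:* A player off the path has miracles, since the terminal nodes following $a$ have probability zero. Give him the prior (7.5). For him $K_a=K_b\ge\eta$, and these depend only on $\theta^0$. So for large $t$,

$$\int gL\Delta_a\le\exp(-t^{8/9}+Ct^{3/4}).$$

For a lower bound, take $\theta^0=(1-1/t)\hat\theta^0+\phi/t$ with $\phi$ in a fixed ball. Take $(\theta^a,\theta^b)$ in a fixed ball on which $\mu_a-\mu_b\ge c$. On this set $K_a=K_b\le C/t$, and both $\lambda$ and the volume are at least $ct^{-C}$. Lemma A.2(b) gives

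$$\int gL\Delta_b\ge\exp(-Ct^{3/4}).$$

By (7.1), he never chooses $b$ after some age $t(\delta)$.

If a player on the path has no miracle, only one terminal node is possible when he chooses $a$. That action therefore pays $v_a$ and reveals nothing. Give him any non-doctrinaire prior. Lemma A.2(c), applied to his sample from $b$ alone, shows that $K_b\to0$ in posterior probability as $n_b\to\infty$. So $E\Delta_a\to0$ and $E\Delta_b\to v_a-v_b$, and (7.1) bounds $n_b$. ∎

### Completing the proofs

*Proof of Theorem 6.2:* A dominated action has $I^-=\infty$. So either $I^-\ge I^+$ or there is no miracle. By Lemma 7.4 or Lemma 7.5, every patiently stable profile gives $a$ probability zero. Such profiles exist by compactness. ∎

*Proof of Theorem 6.1, necessity:* If $a$ is dominated, then $\Delta_b\equiv0$ and $E\Delta_a>0$ at every history. By (7.1), $a$ is never chosen.

Next, a patiently stable profile has steady states arbitrarily near it, with $\delta$ arbitrarily near $1$ and $T$ arbitrarily large given $\delta$. By Lemma 7.4, every player on the path with $v_b>v_a$ must have $I^-<I^+$. He has a miracle by Lemma 7.5 in case (I), and by (4.1) in case (II).

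*Sufficiency in case (I):* If $v_a>v_b$, take the uniform prior and apply Lemma 7.5 with the actions interchanged.

If $v_a<v_b$, take the prior (7.5). By Hoeffding's inequality, the lists fail to be tidy with probability at most

$$C\sum_{n\ge1}\exp\big(-2(n+N)^{1/3}\big).$$

By Lemma 7.6, the steady-state frequency of $b$ is at most this number plus $N/T$. Let $T\to\infty$ and then $\delta\to1$.

*Sufficiency in case (II):* Every player is covered by Lemma 7.6 or Lemma 7.7. Give each the corresponding prior, and fix $\delta$ near $1$, so that in particular $N\ge2$. There is $N^*$, independent of $T\ge2H$, such that no agent deviates more than $N^*$ times on tidy lists.

Consider the box of profiles in which every player deviates with probability at most $(N^*+1)/T$. Under $\hat\theta$ each list is constant. In the box, an entry differs from that constant with probability at most $A/T$, where $A$ does not depend on $T$.

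If a list is not tidy, then for some $j$ with $3\le j\le T$, there are $j$ such entries among its first $j^{3/2}$. The probability of this is at most

$$\sum_{j=3}^T\binom{\lfloor j^{3/2}\rfloor}{j}\Big(\frac AT\Big)^j\le\sum_{j\ge3}\Big(\frac{3A}{\sqrt T}\Big)^j=O(T^{-3/2}).$$

Each population therefore responds by deviating with frequency at most $N^*/T+O(T^{-3/2})$. For large $T$ the box is mapped into itself, and by Brouwer's theorem it contains a steady state.

These steady states converge to the given profile as $T\to\infty$. So it is $\delta$-stable for every $\delta$ near $1$, and hence patiently stable. ∎

## 8. The Economics of Denial

◆ *The Doctrine.* The first term of (7.5) says that virtue pays, without saying how. The second term is the agent's doubt, which is very thin in worlds where miracles are rare. He does not reason incorrectly: he rightly concludes that miracles are rare, and in such a world he regards his successful crimes as luck. This dependence near the boundary is essential to our construction. Priors that satisfy the bounds of Fudenberg and He [2026a] lead to Nash equilibrium.

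◆ *Payoffs That Are Never Received.* Condition (4.1) depends on the sizes of payoffs that the player would not receive under either action. In Example 2.2, raising $W$ from $2.9$ to $3.1$ changes no true expected payoff and no ranking of terminal nodes. Yet it changes the set of patiently stable outcomes.

◆ *Scope.* We do not characterize mixed profiles in general, games with both several players and random moves, or players with more actions or more nodes. The necessity proof uses the fact that an agent who postpones one action must choose the other. A third action could supply correlated evidence of its own.

## 9. Conclusion

For regular pure profiles in binary simple games satisfying (I) or (II), patient stability with non-doctrinaire priors is exactly deniable equilibrium.

Fudenberg and Levine [1993] introduced the learning model and obtained Nash equilibrium in the patient limit. As Fudenberg and He [2026a] note, those proofs use densities bounded away from zero. FL give subgame-confirmed equilibrium as a sufficient condition for nearly pure profiles in simple games with no own ties. Li and Pan [2026], as reported by Fudenberg and He [2026b], prove a converse under independence and regularity conditions on priors. Example 2.3 shows that such conditions cannot all be dropped.

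The closest work is Fudenberg and He [2026a]. Besides the three-player example, they give a bandit in which a prior with an atom sustains an inferior arm. The failure of the Nash conclusion, and the idea that correlation lets observations discourage experiments elsewhere, are due to them. Our contribution is the necessary and sufficient condition, including the part that holds for every non-doctrinaire prior.

Several tools are borrowed. The numbers $I^\pm$ are information numbers of the kind used by Lai and Robbins [1985] and Burnetas and Katehakis [1996]. In those papers, and in Fudenberg and He [2026b], such numbers determine how many experiments are made. Here a comparison of two of them determines the order of the experiments. Lemma 7.1 is an interchange argument in the tradition of Gittins [1979], although the index theorem does not apply to correlated arms. Proposition 6.3 is related to Kelly's [1981] description of very patient play with independent arms. Lemma 7.5 adapts the option-value argument of Fudenberg and Levine [1993], and the invariant neighborhood in the last proof follows FL.

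## Appendix: Statistical Lemmas

**Lemma A.1:** *For any belief and any remaining lifetime, the optimal expected loss is at most $3H^{2/3}$.*

*Proof:* Try each action $n=\lceil H^{2/3}\rceil$ times, and then keep the one with the higher average payoff. Let $x=\lambda|\mu_a-\mu_b|$. By Hoeffding's inequality, the wrong action is kept with probability at most $e^{-nx^2/2}$. The loss at any $\theta$ is thus at most $n+Hxe^{-nx^2/2}\le n+H/\sqrt n\le3H^{2/3}$. ∎

Write $\hat p_s=p_s^{\hat\theta}$. For entries $z_1,\dots,z_n$ of list $s$, define

$$\log L_s(\theta)=\sum_{i\le n}\log p_s^\theta(z_i)-n\sum_z\hat p_s(z)\log\hat p_s(z).$$

Part (c) of the next lemma is a concentration bound of the kind proved by Diaconis and Freedman [1990].

**Lemma A.2:** *Suppose the samples have discrepancy at most $d$.*

*(a) For each finite $\Lambda>0$ there is $C$ such that $\log L_s\le-n_s\min\{K_s,\Lambda\}+Cd$.*

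*(b) If every action has probability at least $\rho$ under $\theta$, then $\log L_s\ge-n_sK_s-Cd\log(1/\rho)$.*

*(c) For a non-doctrinaire prior and $\varepsilon,\beta\in(0,1]$, there is $C$ such that $n_s\ge\beta t$ implies*

$$Q(K_s\ge\varepsilon)\le C\exp(-\varepsilon\beta t/2+Cd).$$

*Proof:* For (a), replace each $\log p_s^\theta(z)$ by $\max\{\log p_s^\theta(z),-\Lambda'\}$, which can only raise the sum. Then replace the counts by $n_s\hat p_s(z)$, at an error of at most $Cd$. If no term in the support of $\hat p_s$ was truncated, the result is $-n_sK_s$. Otherwise it is at most $-n_s\Lambda$, provided $\Lambda'$ was chosen large enough.

For (b), make the same replacement of counts. Every terminal node that is possible under $s$ has $|\log p_s^\theta(z)|\le C\log(1/\rho)$.

For (c), part (a) gives $gL\le Ce^{-\varepsilon\beta t+Cd}$ on $\{K_s\ge\varepsilon\}$. Part (b) gives $gL\ge ce^{-\varepsilon\beta t/2-Cd}$ on a fixed ball where $K_a,K_b\le\varepsilon\beta/2$. Integrate and divide. ∎

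**Lemma A.3:** *Suppose $v_a\ne\ell_b$, and let $I$ be finite. If $I>I^-$, there is a ball of values of $\theta^b$ on which $\mu_b<v_a$ and $D(\nu\|\nu_\theta)<I$. If $I<I^-$, there is $\varepsilon>0$ such that $\mu_b\le v_a+\varepsilon$ implies $D(\nu\|\nu_\theta)\ge I$. If $h_a\ne h_b$, the same statements hold for $I^+$, with the conditions $\mu_b>h_a$ and $\mu_b\ge h_a-\varepsilon$.*

*Proof:* If $I^-<I$, then $\ell_b<v_a$, so some full-support distribution has mean below $v_a$. Mix it, with small weight $x$, into a near-minimizer. The mixture has full support and mean below $v_a$, and the divergence rises by at most $-\log(1-x)$. It is induced by an interior $\theta^b$, and a small ball around that point has the required properties.

The second claim follows from compactness and the lower semicontinuity of $D(\nu\|\cdot)$. The argument for $I^+$ is symmetric. ∎

## References

Burnetas, A. and M. Katehakis [1996]: "Optimal Adaptive Policies for Sequential Allocation Problems," *Advances in Applied Mathematics* **17**, 122–142.

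Diaconis, P. and D. Freedman [1990]: "On the Uniform Consistency of Bayes Estimates for Multinomial Probabilities," *Annals of Statistics* **18**, 1317–1327.

Fudenberg, D. and K. He [2026a]: "Patient Learning in Endogenous Environments," arXiv:2611.37896.

Fudenberg, D. and K. He [2026b]: "Off-Path Experimentation and Equilibrium Selection," arXiv:2612.39646.

Fudenberg, D. and D. K. Levine [1993]: "Steady State Learning and Nash Equilibrium," *Econometrica* **61**, 547–573.

Fudenberg, D. and D. K. Levine [2006]: "Superstition and Rational Learning," *American Economic Review* **96**, 630–651. Numbering refers to the September 2005 version.

Gittins, J. [1979]: "Bandit Processes and Dynamic Allocation Indices," *Journal of the Royal Statistical Society B* **41**, 148–177.

Kelly, F. [1981]: "Multi-Armed Bandits with Discount Factor Near One: The Bernoulli Case," *Annals of Statistics* **9**, 987–1001.

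Lai, T. L. and H. Robbins [1985]: "Asymptotically Efficient Adaptive Allocation Rules," *Advances in Applied Mathematics* **6**, 4–22.

Li and Pan [2026]: cited as reported in Fudenberg and He [2026b], Section 1.
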